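# Robust variable selection for the spatial autoregressive model with arbitrary errors independent of the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Liang, Zhu and Lin (2021) state an oracle property for a penalized exponential squared loss estimator in the spatial autoregressive model with i.i.d. errors and fixed dimension. That estimator is inconsistent in general, because the spatial lag is endogenous. We construct a randomized estimator whose oracle property needs no distributional assumption on the errors other than independence from the covariates. We assume centered sub-Gaussian covariates, a known weight matrix with bounded row and column sums, a coefficient vector of bounded norm, and a rank condition that requires a nonzero regression signal. Suppose that at most $k$ of the $p$ coefficients are nonzero and that a fraction $\alpha$ of the errors lie in $[-1,1]$. The initial estimator has error $O(\alpha^{-1}\sqrt{k\log(np)/n})$, which is minimax optimal when $k\ge2$ and $p/k$ grows at least polynomially in $n$. If $k\log(np)\log^5n=o(\alpha\sqrt n)$ and the nonzero coefficients exceed a multiple of $\alpha^{-1}\sqrt{\log(np)/n}$, the suitably tuned final estimator selects the true model and is asymptotically normal. For fixed $p$, it suffices that $\sqrt n\log^7n$ errors are bounded, whereas $O(\sqrt n)$ bounded errors do not permit uniformly consistent estimation.

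*Keywords:* Spatial autoregressive model; Exponential squared loss; Oracle property; Oblivious outliers; Variable selection

## 1. Introduction

Responses recorded over regions or networks usually influence one another. The standard description of this influence is the spatial autoregressive (SAR) model of Cliff and Ord (1973),

$$Y=\rho_0WY+X\beta_0+\varepsilon, \tag{1}$$

where $W$ is an $n\times n$ spatial weight matrix and $X$ holds $p$ covariates.

In linear regression, SCAD (Fan and Li, 2001) and the adaptive Lasso (Zou, 2006) have the oracle property: they find the relevant covariates and estimate their coefficients as if the true model were known. Wang et al. (2013) obtained a robust version with the exponential squared loss $\phi_\gamma(t)=1-\exp(-t^2/\gamma)$. Song et al. (2021) carried it over to (1) by minimizing

$$\frac1n\sum_{i=1}^n\phi_\gamma\big(Y_i-\rho(WY)_i-X_i\beta\big)+\sum_{j=1}^p\lambda_j|\beta_j|. \tag{2}$$

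They state consistency and the oracle property for fixed $p$ and i.i.d. errors, and they explicitly leave the endogeneity of $WY$ aside. Proposition 1 below shows that the statement fails for this reason, even with Gaussian errors.

Other selection methods for SAR models include penalized quasi-likelihood (Liu et al., 2018), a method for diverging dimension (Xie et al., 2020), and robust methods for partially linear models (Wang et al., 2023; Li and Song, 2023). Robust estimating equations that account for endogeneity were developed by Tho et al. (2023) and Mutis et al. (2026). The latter theory assumes fixed dimension, i.i.d. symmetric errors and a high-level identification condition. Kelejian and Prucha (2007) allow dependent errors with finite moments. All of these results rest on a stochastic model for the errors.

Such a model is not needed in ordinary regression (Tsakonas et al., 2014; d'Orsi et al., 2021b). The closest result to ours is that of d'Orsi et al. (2021a). They take a Gaussian design and a fixed error vector with $\alpha n$ bounded entries, and show that the penalized Huber estimator has the optimal error $\alpha^{-1}\sqrt{k\log p/n}$. Their theorem has no endogenous regressor and gives neither exact selection nor a limit distribution. We know of no comparable result for (1).

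The spatial lag creates two difficulties. The first concerns identification. The loss alone is biased, and bounded instrumental moments alone have spurious solutions. Indeed, at a wrong $\rho$ the outliers can spread into every residual, so that the score saturates and becomes uncorrelated with every instrument. The second concerns the limit distribution. Since $WY$ may be arbitrarily large, the criterion may change completely within a distance $n^{-1/2}$ of $\rho_0$, and it cannot be expanded there.

Our contributions, all under the design conditions of Section 3, are as follows.

1. We prove that the exponential squared loss and the instrumental moments identify the parameter when used together. This gives a nonasymptotic error bound for every error vector (Theorem 1).
2. We prove the oracle property under a sparsity condition and a minimal signal condition (Theorem 2). The errors need not be mutually independent, identically distributed, symmetric or integrable. The dimension may exceed $n$, and the fraction of outliers may tend to one.
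3. We give lower bounds that match the error rate and the minimal signal in high dimension, and match the required number of bounded errors up to logarithmic factors in fixed dimension (Theorem 3).

Section 2 defines the estimator and Section 3 states its properties. Section 4 treats computation and tuning, and Section 5 concludes. The proofs are in the Appendix.

We use the following notation.

- $\|v\|$ is the Euclidean norm and $\|v\|_0$ the number of nonzero entries.
- $\|A\|$ is the operator norm. $\|A\|_\star$ is the largest absolute row or column sum, so $\|A\|\le\|A\|_\star$.
- $A_i$ is the $i$th row of $A$, and scalar functions act on vectors entrywise.
- $\ell=\log(np)$ and $\eta=\sqrt{k\ell/n}$.

## 2. Estimation and variable selection

### 2.1. Spatial autoregressive model

We regard $W$ and $\varepsilon$ as fixed and $X$ as random, as in the design-based approach of Borusyak and Hull (2023). Random $(W,\varepsilon)$ that are independent of $X$ are covered by conditioning, and they may depend on each other in any way.

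Write $\theta=(\rho,\beta^T)^T$ with coordinates $0,\dots,p$, and split any $v\in\mathbb R^{p+1}$ as $(v_0,v_\beta)$. Fix a compact interval $\mathcal R\subset[-1,1]$ of positive length, a constant $K\ge1$ and an upper bound $k\le p$ on the model size. Let

$$\Theta=\{\theta:\rho\in\mathcal R,\ \|\beta\|_0\le k,\ \|\beta\|\le2K\}.$$

Put $\tilde Y=WY$, $G(\rho)=W(I-\rho W)^{-1}$ and $G_0=G(\rho_0)$. Since $\tilde Y=G_0X\beta_0+G_0\varepsilon$, the residual vector is

$$r(\theta)=Y-\rho\tilde Y-X\beta=u(\rho)-Z(\theta-\theta_0), \tag{3}$$

where

$$Z=(G_0X\beta_0,\ X),\qquad u(\rho)=\varepsilon-(\rho-\rho_0)G_0\varepsilon .$$

The vector $u(\rho)$ is nonrandom, but nothing bounds its size or its slope.

We take $\gamma=1$ and write $\phi=\phi_1$. Another value of $\gamma$ corresponds to dividing $Y$ and $X$ by $\sqrt\gamma$. With $\psi=\tanh$, define

$$L(\theta)=\frac1n\sum_i\phi(r_i(\theta)),\qquad a(\rho)=\frac1n\sum_i\psi'(u_i(\rho)).$$

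### 2.2. Variable selection method

Let $\mathcal A$ consist of $I$ and the matrices $G(t)$, where $t$ runs through $n+1$ equally spaced points spanning $\mathcal R$. The instrumental moments are summarized by

$$T(\theta)=\max_{A\in\mathcal A}\ \max_{\|v\|\le1,\ \|v\|_0\le2k}\ \frac1n(AXv)^T\psi(r(\theta)).$$

The speed at which the scores move with $\rho$ is controlled by

$$h(\rho)=1+\sum_{i=1}^n\frac{n(n+|\tilde Y_i|)}{(n+|Y_i-\rho\tilde Y_i|)^2}. \tag{4}$$

Each summand integrates to at most 4 over $\mathcal R$, so $\int_{\mathcal R}h\le6n$ for all data. The procedure uses constants $\kappa_1,\dots,\kappa_4$ and a bandwidth $\tau$. Put $\nu=\sqrt n\,\tau^2\log^5n$.

**Step 1 (constrained exponential squared loss).** Divide $\mathcal R$ into $n^2$ intervals on which $h$ has equal integrals. At each endpoint $\rho$, minimize

$$\frac1n\sum_i\log\cosh r_i(\rho,\beta)+\lambda_1\|\beta\|_1,\qquad\lambda_1=\kappa_1\sqrt{\ell/n}, \tag{5}$$

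over $\beta$, and keep the $k$ entries of largest absolute value. Among the resulting pairs that lie in $\Theta$ and satisfy $T(\theta)\le\kappa_2\eta$, let $\check\theta=(\check\rho,\check\beta)$ minimize $L$. If there is no such pair, take any point of $\Theta$.

**Step 2 (random expansion point).** Let $\hat a(\rho)=n^{-1}\sum_i\psi'(r_i(\rho,\check\beta))$. Draw $\tilde\rho$ from the density on $\mathcal R$ proportional to

$$\pi(\rho)=h(\rho)\,\hat a(\rho)^{5\log n}\exp(-|\rho-\check\rho|/\tau).$$

Set $\tilde\theta=(\tilde\rho,\check\beta)$, $\tilde r=r(\tilde\theta)$ and $\hat a=\hat a(\tilde\rho)$.

**Step 3 (selection).** Draw a vector $\xi$ of $n$ independent random signs, and put

$$\hat Z=(G(\tilde\rho)X\check\beta,\ X),\qquad \hat J=\frac1{n\hat a}\sum_i\psi'(\tilde r_i)\hat Z_i^T\hat Z_i,\qquad\hat g=\frac{\psi(\tilde r)}{\hat a}+\nu\xi,$$

$$Q(\theta)=\tfrac12(\theta-\tilde\theta)^T\hat J(\theta-\tilde\theta)-\tfrac1n\hat g^T\hat Z(\theta-\tilde\theta),\qquad\lambda=\kappa_3(\hat a^{-1}+\nu)\sqrt{\ell/n}.$$

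Starting from $F_0=\{0\}$, compute

$$\theta^{(t)}\in\operatorname*{argmin}_{\theta\in\mathbb R^{p+1}}\Big\{Q(\theta)+\lambda\sum_{j\notin F_t}|\theta_j|\Big\},\qquad F_{t+1}=\{0\}\cup\{j:|\theta_j^{(t)}|>\kappa_4\lambda\}. \tag{6}$$

The final estimator is $\hat\theta=\theta^{(\lceil\log n\rceil)}$, and $\hat S=\{0\}\cup\operatorname{supp}\hat\beta$. The term $\nu\xi$ keeps the variance from degenerating for special error vectors such as $\varepsilon=0$.

Several ingredients come from earlier work. Profiling over the endogenous coefficient and testing the instruments follows Chernozhukov and Hansen (2006), and $\hat Z$ is the instrument of Lee (2003). Step 2 is a form of the exponential mechanism (McSherry and Talwar, 2007). Its purpose is to make $\tilde\rho$ asymptotically independent of $X$, in the spirit of Dwork et al. (2015). Iteration (6) is the multi-stage relaxation of Zhang (2013).

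### 2.3. Estimation of the variance

Suppose that the rows of $X$ are i.i.d. For a unit vector $b$ indexed by $\hat S$, let $\hat v=\hat J_{\hat S\hat S}^{-1}b$, extended by zeros. We estimate the variance of $b^T\hat\theta_{\hat S}$ by

$$\hat s_b^2=\frac1{n^3}\sum_{j=1}^n\|X\hat y_j\|^2,\qquad\hat y_j=\hat v_0\,(G(\tilde\rho)^T\hat g)_j\,\check\beta+\hat g_j\hat v_\beta. \tag{7}$$

## 3. Large sample properties and oracle properties

We first record why (2) must be replaced. The bias of the uncorrected score is known; see, for example, Mutis et al. (2026).

**Proposition 1.** *Fix $p$, $\beta_0$ and $\rho_0\in(0,1)$. Let the rows of $X$ be i.i.d. with a fixed centered Gaussian law, and let the errors be i.i.d. $N(0,\sigma^2)$, $\sigma>0$, independent of $X$. Let $W$ be symmetric and nonnegative, with unit row sums and $\operatorname{tr}W^2\ge n/K$. Suppose $\gamma_n\to\gamma\in(0,\infty)$ in probability. Then there is $c_0>0$ such that, with probability tending to one, criterion (2) with $\gamma_n$ has no local minimizer within distance $c_0$ of $\theta_0$, whatever the $\lambda_j$.*

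This includes the block weight matrix in the simulations of Song et al. (2021).

In the following assumptions, everything except $K$ and $\mathcal R$ may vary with $n$. The constants $\kappa_1,\dots,\kappa_4,C_0$ are fixed. Each is taken sufficiently large in terms of $K$, $\mathcal R$ and the preceding ones. Generic constants $c,C>0$ depend only on these quantities.

**Assumption 1.** $W$ has zero diagonal, $\|W\|_\star\le K$, and $\|(I-\rho W)^{-1}\|_\star\le K$ for $\rho\in\mathcal R$. Also $\rho_0\in\mathcal R$, $\|\beta_0\|\le K$ and $\|\beta_0\|_0\le k$.

**Assumption 2.** $X=B\Xi$, where $B$ is a nonrandom, possibly unknown $n\times n$ matrix with $\|B\|_\star\le K$. The rows of $\Xi$ are i.i.d. with mean zero and covariance $\Sigma$, and $E\exp\{(\Xi_jv)^2/K^2\}\le2$ for all unit vectors $v$.

**Assumption 3.** For every $i$, the smallest eigenvalue of $E(Z_i^TZ_i)$ is at least $1/K$.

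**Assumption 4.** $n^{-1}\sum_i\exp(-\varepsilon_i^2)\ge\alpha>0$.

**Assumption 5.** $\eta/\alpha=o(\tau)$ and $\alpha\nu\to0$.

**Assumption 6.** Every nonzero $\beta_{0j}$ satisfies $|\beta_{0j}|\ge C_0\alpha^{-1}\sqrt{\ell/n}$.

The conditions on $W$ in Assumption 1 are standard. Assumption 2 allows spatially correlated covariates. Assumption 3 is a rank condition imposed on each unit. The Appendix shows that it holds, with a suitable $K$, if $B=I$ and the quantities $\lambda_{\min}(\Sigma)$, $\|\beta_0\|$ and $\min_i\|W_i\|$ are bounded away from zero.

Assumption 4 only names a quantity, since every vector satisfies it for some $\alpha$. If $\alpha_0n$ errors lie in $[-1,1]$, it holds with $\alpha=\alpha_0/e$. For i.i.d. errors with any fixed law, it holds with a constant $\alpha$ with probability tending to one. Outliers in the recorded response are also covered: if $Y+o$ is observed, with $o$ independent of $X$, then (1) holds with error $\varepsilon+(I-\rho_0W)o$.

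A bandwidth satisfying Assumption 5 exists exactly when

$$k\log(np)\log^5n=o(\alpha\sqrt n). \tag{8}$$

**Theorem 1.** *Under Assumptions 1–4, with probability at least $1-C/n$:*

(i) $\{1-L(\theta)\}\,\|\theta-\theta_0\|\le C\{T(\theta)+\eta\}$ *for all $\theta\in\Theta$;*

(ii) $\|\check\theta-\theta_0\|\le C\alpha^{-1}\sqrt{k\log(np)/n}$.

Let $S=\{0\}\cup\operatorname{supp}\beta_0$. With $u=u(\tilde\rho)$ and $a=a(\tilde\rho)$, put

$$g=\frac{\psi(u)}a+\nu\xi,\qquad J=\frac1{na}\sum_i\psi'(u_i)E(Z_i^TZ_i),$$

$$\Omega=\frac1{n^2}J_{SS}^{-1}\Big\{\sum_{i,j}g_ig_jE(Z_{iS}^TZ_{jS})\Big\}J_{SS}^{-1}.$$

**Theorem 2 (Oracle property).** *Under Assumptions 1–6, the following hold along every sequence of error vectors and of nonrandom unit vectors $b\in\mathbb R^S$.*

(i) *Sparsity. With probability tending to one, $\hat S=S$ and $\hat\theta$ is the minimizer of $Q$ among vectors supported on $S$.*

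(ii) *Asymptotic normality. With probability tending to one $\|\Omega\|\le C/(n\alpha^2)$, and*

$$\frac{b^T(\hat\theta-\theta_0)_S}{\sqrt{b^T\Omega b}}\ \xrightarrow{d}\ N(0,1).$$

(iii) *Studentization. If $B=I$, then $\hat s_b^2/(b^T\Omega b)\to1$ in probability.*

For i.i.d. errors, one more linear step gives a covariance of the form claimed by Song et al. (2021), now in growing dimension. Let $\hat\theta^E$ be supported on $\hat S$ and solve

$$\sum_i\hat Z_{i\hat S}^T\{\phi'(\tilde r_i)-\phi''(\tilde r_i)\hat Z_i(\theta-\tilde\theta)\}=0.$$

**Corollary 1.** *Let Assumptions 1–3 hold. Let the errors be i.i.d. with a fixed law, independent of $X$, with $E|\varepsilon_1|<\infty$, $E\phi'(\varepsilon_1)=0$ and $E\phi''(\varepsilon_1)\ne0$. Take $\tau=n^{-1/4}\log^{-3}n$. Suppose that $k\ell\log^6n=o(\sqrt n)$ and that Assumption 6 holds with $\alpha=\frac12Ee^{-\varepsilon_1^2}$. Then, with $\Lambda=n^{-1}\sum_iE(Z_{iS}^TZ_{iS})$,*

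$$\frac{\sqrt n\,b^T(\hat\theta^E-\theta_0)_S}{\sqrt{b^T\Lambda^{-1}b}}\ \xrightarrow{d}\ N\Big(0,\frac{E\{\phi'(\varepsilon_1)^2\}}{\{E\phi''(\varepsilon_1)\}^2}\Big).$$

For the lower bounds, let $X$ have i.i.d. $N(0,1)$ entries, and let $W$ satisfy Assumption 1 with $\min_i\|W_i\|\ge1/K$. Let $\mathcal C$ be the class of pairs $(\theta_0,\varepsilon)$ with $\rho_0\in\mathcal R$, $\beta_{01}=1$, $\|\beta_0\|\le2$, $\|\beta_0\|_0\le k$, and at least $\alpha_0n$ errors in $[-1,1]$. On this class Assumptions 1–4 hold with $\alpha=\alpha_0/e$ and a larger $K$.

**Theorem 3.** *Let $\alpha_0\le1/4$ and $n\alpha_0\to\infty$. For large $n$ and every estimator $\bar\theta$, each of the following events has probability at least $1/4$ at some point of $\mathcal C$.*

(i) $|\bar\rho-\rho_0|\ge c\min\{1,\ \alpha_0^{-1}n^{-1/2}\}$.

(ii) $\|\bar\beta-\beta_0\|\ge c\min\{1,\ \alpha_0^{-1}\sqrt{k\log(p/k)/n}\}$, *provided $2\le k\le p/8$.*

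(iii) $\operatorname{supp}\bar\beta\ne\operatorname{supp}\beta_0$, *provided $2\le k\le p/8$. Here the point can be chosen with all nonzero coefficients at least $c\min\{1,\ \alpha_0^{-1}\sqrt{\log p/n}\}$.*

Thus Theorem 1(ii), whenever its bound is of order at most one, and Assumption 6 are optimal up to constants if $k\ge2$ and $p/k\ge n^{c}$ for some $c>0$. For fixed $p$ and $\beta_0$, condition (8) and Assumption 6 hold once $\sqrt n\log^7n$ errors lie in $[-1,1]$. By Theorem 3(i), $O(\sqrt n)$ such errors do not allow uniformly consistent estimation.

## 4. Computation and choice of the tuning parameters

### 4.1. The algorithm

Step 1 solves $n^2+1$ convex programs, however large the errors are. The inner maximum in $T$ is the Euclidean norm of the $2k$ largest absolute entries of $n^{-1}X^TA^T\psi(r(\theta))$, so it needs only a sort. Step 2 is one draw from a univariate density.

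Up to a constant, $Q$ is a least squares criterion with positive weights. Step 3 therefore consists of $O(\log n)$ Lasso problems, each of which has a minimizer. No nonconvex search over $\beta$ is needed.

### 4.2. The choice of $k$ and $\tau$

Any upper bound on the model size that satisfies the growth conditions can serve as $k$. For fixed $p$ one may take $k=p$. Step 1 does not use $\alpha$.

The default $\tau=n^{-1/4}\log^{-3}n$ gives $\nu=1/\log n$. It satisfies Assumption 5 whenever $k\ell\log^6n=o(\alpha^2\sqrt n)$, again without knowledge of $\alpha$. In the rest of the range (8), $\tau$ has to be chosen using the lower bound $\alpha$.

## 5. Conclusions and discussions

Under the design conditions of Assumptions 1–3, we have obtained the following.

- Minimizing the exponential squared loss subject to instrumental moment constraints gives an error bound in which the errors enter only through their own exponential squared loss.
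- Under (8) and a minimal signal condition, the oracle property holds for every error vector.
- The dependence of the estimation error on the fraction of bounded errors is optimal.

The freedom in the errors is paid for in the design. We require centered sub-Gaussian covariates, whereas Song et al. (2021) ask for three moments. We also require $\beta_0\ne0$. This cannot be avoided, because when $\beta_0=0$ every $\rho$ is compatible with some error vector.

The results do not cover a misspecified $W$ or outliers chosen after seeing $X$. We do not claim that (8) is optimal for growing $k$. The tuning constants depend on $K$, and their practical calibration is not studied here.

## Appendix. Proof of theorems

### Preliminaries

"With high probability" means with probability at least $1-C/n$. We may assume $\eta\le c$, since otherwise Theorem 1 is trivial and Assumption 5 fails. In particular $k\ell\le c^2n$.

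The functions in $\mathcal F=\{\psi,\psi',\phi,\phi',\phi''\}$ are bounded and satisfy $|f'|\le C\psi'$. Also $e^{-t^2}\le\psi'(t)\le\min(1,4e^{-2|t|})$ and $|(\log\psi')'|\le2$. Hence, for $f\in\mathcal F$ and all real $t,z$,

$$|f(t-z)-f(t)|\le C\psi'(t)|z|e^{2|z|}, \tag{A.1}$$

$$z\{\psi(t)-\psi(t-z)\}\ge e^{-2}\psi'(t)\min(z^2,|z|), \tag{A.2}$$

$$|f'(t-z)|\le C(n+|z|)^2/(n+|t|)^2. \tag{A.3}$$

The last bound uses $n+|t|\le(n+|z|)(1+|t-z|)$.

For nonrandom $A,v,x$ with $\|A\|_\star,\|v\|\le C$, the independence of the rows of $\Xi$ shows that

$$x^TAXv\ \text{ is centered with sub-Gaussian norm at most }C\|x\|. \tag{A.4}$$

The same is true of $x^TZv$. In particular, with high probability all entries of $\Xi$, $Z$ and $X\beta_0$ are at most $C\sqrt\ell$ in absolute value.

By (A.4) and Assumption 3, $E(Z_iv-z)^4\le C\{E(Z_iv-z)^2\}^2$ for all $v$ and real $z$. The Paley–Zygmund inequality then gives

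$$\Pr(|Z_iv-z|\ge c\|v\|)\ge c. \tag{A.5}$$

Finally, $G(t)-G(t')=(t-t')G(t)G(t')$, so $\|G(t)-G(t')\|_\star\le C|t-t'|$.

Call a random vector $P\in\mathbb R^n$ *regular* if $P_i=f_i(\sum_m(A_m\Xi v_m)_i)$, where the sum has boundedly many terms and $A_m,v_m,f_i$ are nonrandom. We require that $\|A_m\|_\star$, $\|v_m\|$, $|f_i(0)|$ and the Lipschitz constants of the $f_i$ are at most $C$. By (3), $f(r(\theta))$ is regular for $f\in\mathcal F$ and $\theta\in\Theta$, with constants that do not depend on $\varepsilon$.

The first lemma is a variant of the bounded differences inequality for unbounded variables (compare Kontorovich, 2014).

**Lemma 1.** *If $P$ and $R$ are regular and $0<y\le n$, then $|P^TR-EP^TR|\le C\sqrt{ny}$ with probability at least $1-3e^{-y}$.*

*Proof.* Put $q_j=1+\sum_m|\Xi_jv_m|$ and $M=C(I+\sum_m|A_m|)$. The sums run over the terms of both vectors, and absolute values are entrywise. Then $|P_i|,|R_i|\le(Mq)_i$.

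Replace $\Xi_j$ by an independent copy, with corresponding value $q_j^*$. This changes $P_i$ and $R_i$ by at most $M_{ij}(q_j+q_j^*)$. It therefore changes $P^TR$ by at most

$$2(q_j+q_j^*)(M^TMq)_j+C(q_j+q_j^*)^2.$$

So the Doob martingale differences $D_j$ of $P^TR$ satisfy

$$|D_j|\le Cq_j(q_j+m_j),\qquad m_j=\sum_{l<j}(M^TM)_{jl}q_l.$$

Choose $c_1$ with $Ee^{2c_1q_j^2}\le C$. For $|t|\le c$ we have $|tD_j|\le c_1q_j^2+Ct^2m_j^2$. The inequality $e^x\le1+x+x^2e^{|x|}$ gives

$$E(e^{tD_j}\mid\Xi_1,\dots,\Xi_{j-1})\le1+Ct^2(1+m_j^2)e^{Ct^2m_j^2}\le e^{C't^2(1+m_j^2)}.$$

Hence $\exp\{t\sum_jD_j-C't^2\sum_j(1+m_j^2)\}$ has mean at most one. By Chernoff's bound, $\sum_jm_j^2\le C\|q\|^2\le C''n$ with probability at least $1-e^{-n}$. Markov's inequality with $t=\pm c\sqrt{y/n}$ completes the proof. ∎

We use Lemma 1 through the following *net argument*. Let $P,R$ depend on boundedly many bounded $O(k)$-sparse vectors. Suppose that, for fixed supports, $P^TR$ is Lipschitz in these vectors with constant $n^C(1+\max|\Xi_{ij}|)^C$. This constant is polynomial in $n$, both in mean and with high probability. A net of sufficiently small polynomial mesh has at most $e^{Ck\ell}$ points. Lemma 1 with $y=C'k\ell$ thus gives $|P^TR-EP^TR|\le Cn\eta$ uniformly, with high probability. Expectations are always taken at fixed values of the indices.

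**Lemma 2.** *Let $P$ be the vector of ones, or $AXv$ with $A\in\mathcal A$, $\|v\|\le1$ and $\|v\|_0\le2k$. With high probability, uniformly in $P$, $f\in\mathcal F$ and $\theta\in\Theta$,*

$$n^{-1}|P^Tf(r(\theta))-EP^Tf(r(\theta))|\le C\eta, \tag{A.6}$$

$$n^{-1}|P^Tf(r(\theta))-(EP)^Tf(u(\rho))|\le C\eta+Ca(\rho)\|\theta-\theta_0\|. \tag{A.7}$$

*Proof.* Define the nonrandom analogue of (4),

$$h_0(\rho)=1+\sum_i\frac{n(n+|(G_0\varepsilon)_i|)}{(n+|u_i(\rho)|)^2},\qquad\int_{\mathcal R}h_0\le6n.$$

By (3) and (A.3),

$$|\partial_\rho f(r_i(\theta))|\le C(n+|Z_i(\theta-\theta_0)|)^2h_0(\rho)+C|Z_{i0}|.$$

Reparametrize $\rho$ by the antiderivative of $h_0$, whose range has length at most $6n$. Since $h_0\ge1$, the Lipschitz condition of the net argument holds in the new parameter as well. This parameter and the choice of $A$ enlarge the net only by a polynomial factor, which proves (A.6).

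By (A.1) and (A.4), $E|P_i\{f(r_i(\theta))-f(u_i(\rho))\}|\le C\psi'(u_i(\rho))\|\theta-\theta_0\|$. This gives (A.7). ∎

**Lemma 3.** *Let $\omega\in[0,1]^n$ be nonrandom with mean $\bar\omega\ge C\eta$. With high probability, all unit vectors $v$ with $\|v\|_1\le4\sqrt k$ satisfy*

$$n^{-1}\sum_i\omega_i\min\{(Z_iv)^2,1\}\ge c\,\bar\omega.$$

*Proof.* We use Maurey's sampling argument, as in Oliveira (2016). Write $f(x)=\min(x^2,1)$. By (A.5), $Ef(Z_i\bar v)\ge c_2$ whenever $\|\bar v\|\ge1/2$, for some $c_2\in(0,1]$. By Lemma 1, with high probability $\max_j(n\bar\omega)^{-1}\sum_i\omega_iZ_{ij}^2\le C_2$.

Put $m=\lceil64(1+C_2)k/c_2\rceil$. The net argument gives

$$n^{-1}\sum_i\omega_if(Z_i\bar v)\ge c_2\bar\omega-C\eta$$

for all $m$-sparse $\bar v$ with $1/2\le\|\bar v\|\le2$.

Given $v$, let $\bar v$ be the average of $m$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Over this sampling, the mean of

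$$\|v-\bar v\|^2+(n\bar\omega)^{-1}\sum_i\omega_i\{Z_i(v-\bar v)\}^2$$

is at most $16(1+C_2)k/m\le c_2/4$. Take a realization that does not exceed this bound. Since $f(x)\ge f(y)/2-(x-y)^2$, we obtain $n^{-1}\sum_i\omega_if(Z_iv)\ge c_2\bar\omega/4-C\eta$. ∎

**The sufficient condition for Assumption 3.** Let $B=I$. Let $g_{ii}$ be the $i$th diagonal entry of $G_0$, and let $x$ be the $i$th row of $G_0$ with that entry set to zero. Then

$$E(Z_iv)^2\ge\lambda_{\min}(\Sigma)\{\|v_\beta+v_0g_{ii}\beta_0\|^2+v_0^2\|\beta_0\|^2\|x\|^2\}.$$

From $G_0(I-\rho_0W)=W$ we get $x(I-\rho_0W)=(1+\rho_0g_{ii})W_i-g_{ii}e_i^T$. The squared norm of the right side is $(1+\rho_0g_{ii})^2\|W_i\|^2+g_{ii}^2\ge c$. Hence $\|x\|\ge c$, and the display is at least $c\|v\|^2$.

### Proof of Proposition 1

The derivative of (2) in $\rho$ is $-n^{-1}\tilde Y^T\phi'_{\gamma_n}(r(\theta))$. We have

$$E\,n^{-1}\tilde Y^T\phi_\gamma'(\varepsilon)=E\{\varepsilon_1\phi_\gamma'(\varepsilon_1)\}\,n^{-1}\operatorname{tr}G_0.$$

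The first factor is positive, and $\operatorname{tr}G_0\ge\rho_0\operatorname{tr}W^2\ge\rho_0n/K$. Lemma 1, applied to the rows $(X_j,\varepsilon_j)$, shows that the deviation from this mean is $O_p(n^{-1/2})$.

Now $\|\tilde Y\|+\|X\|\le C\sqrt n$ with probability tending to one, $\phi_\gamma'$ is Lipschitz, and $\sup_t|\phi'_{\gamma_n}(t)-\phi_\gamma'(t)|=o_p(1)$. So passing from $(\theta_0,\gamma)$ to $(\theta,\gamma_n)$ changes the derivative by at most $C\|\theta-\theta_0\|+o_p(1)$. With probability tending to one, the derivative is therefore negative on a fixed ball around $\theta_0$ on which $0<\rho<1$. ∎

### Proof of Theorem 1

(i) Fix $\theta\in\Theta$, and put $d=\theta-\theta_0$, $\zeta=Zd$ and $u=u(\rho)$. Let $\zeta_i^*$ be an independent copy of $\zeta_i$. Since $E\zeta_i=0$ and $u_i$ is nonrandom,

$$-E\zeta_i\psi(u_i-\zeta_i)=\tfrac12E(\zeta_i^*-\zeta_i)\{\psi(u_i-\zeta_i)-\psi(u_i-\zeta_i^*)\}.$$

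Apply (A.2) with $t=u_i-\zeta_i$, and then (A.5) conditionally on $\zeta_i$. As $\|d\|\le C$, the right side is at least $c\|d\|^2E\psi'(r_i(\theta))$. By (A.6) and $\psi'\ge1-\phi$,

$$-n^{-1}E\zeta^T\psi(r(\theta))\ge c\|d\|^2\{1-L(\theta)-C\eta\}.$$

On the other hand, $\zeta=d_0G_0X\beta_0+Xd_\beta$, and some $A\in\mathcal A$ has $\|A-G_0\|_\star\le C/n$. By (A.6), the left side is therefore at most $C\|d\|\{T(\theta)+\eta\}$. Divide by $\|d\|$ and use $\|d\|\le C$ again.

(ii) We may assume $\eta\le c\alpha$, because $\Theta$ is bounded. By (i), it suffices to find one candidate in Step 1 that lies in $\Theta$ and satisfies $T\le\kappa_2\eta$ and $1-L\ge\alpha/2$.

Let $\rho_*$ be an endpoint of a grid interval containing $\rho_0$, and put $a_0=a(\rho_0)\ge\alpha$. If $\|\beta\|_1\le C\sqrt k$, then $\|X\beta\|_\infty\le C\sqrt{k\ell}\le n$. For such $\beta$ and $f\in\mathcal F$, (A.3) gives

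$$\sum_i|f(r_i(\rho_*,\beta))-f(r_i(\rho_0,\beta))|\le Cn\Big|\int_{\rho_0}^{\rho_*}h\Big|\le C. \tag{A.8}$$

Let $D(\beta)=-n^{-1}X^T\psi(r(\rho_*,\beta))$ be the gradient of the convex loss in (5). By (A.4) and (A.8), $\|D(\beta_0)\|_\infty\le\lambda_1/2$ with high probability.

Let $\beta_0+\Delta$ minimize (5) at $\rho_*$, and suppose $\Delta\ne0$. Put $v=\Delta/\|\Delta\|$, $t=\min(1,\|\Delta\|)$ and $S_1=\operatorname{supp}\beta_0$. Convexity and the optimality conditions give

$$0\le v^T\{D(\beta_0+tv)-D(\beta_0)\}\le v^T\{D(\beta_0+\Delta)-D(\beta_0)\}\le\tfrac32\lambda_1\|v_{S_1}\|_1-\tfrac12\lambda_1\|v_{S_1^c}\|_1.$$

Hence $\|v\|_1\le4\sqrt k$, and the right side is at most $C\eta$. By (A.8), (A.2) and Lemma 3 with $\omega=\psi'(\varepsilon)$,

$$v^T\{D(\beta_0+tv)-D(\beta_0)\}\ge\frac{e^{-2}t}n\sum_i\psi'(\varepsilon_i)\min\{(X_iv)^2,1\}-C\eta\ge cta_0-C\eta.$$

Thus $t\le C\eta/a_0<1$, and so $\|\Delta\|\le C\eta/a_0$.

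Keeping the $k$ largest entries at most doubles the distance to $\beta_0$. The resulting $\beta_*$ satisfies $\|\beta_*-\beta_0\|\le C\eta/a_0$, so $(\rho_*,\beta_*)\in\Theta$. Apply (A.7) at $(\rho_0,\beta_*)$, once with $f=\psi$ and $P=AXv$, and once with $f=\phi$ and $P$ the vector of ones. Together with (A.8), this gives

$$T(\rho_*,\beta_*)\le C\eta\le\kappa_2\eta,\qquad1-L(\rho_*,\beta_*)\ge\alpha-C\eta\ge\alpha/2.\qquad∎$$

### Two lemmas for Theorem 2

Put $\delta=3\tau\log^2n$. Assumption 5 gives $\sqrt{k\ell}=o(\alpha\tau\sqrt n)$, and hence $\tau\sqrt{k\ell}\log^5n=o(\alpha\nu)=o(1)$. Consequently

$$\begin{gathered}\eta/\alpha+\nu\eta=o(\delta),\qquad\delta\sqrt{k\ell}\log n\to0,\qquad\eta\sqrt{k\ell}=o(\alpha),\\ \alpha\tau\sqrt n\to\infty,\qquad\delta^2=o(\nu/\sqrt n).\end{gathered} \tag{A.9}$$

Let $\mathcal R_0=\{\rho\in\mathcal R:|\rho-\rho_0|\le\delta,\ a(\rho)\ge\alpha/8\}$.

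**Lemma 4.** *The law of $(\Xi,\xi,\tilde\rho)$ is within $o(1)$ in total variation of a product law, under which $\Xi$ and $\xi$ keep their distributions and $\tilde\rho\in\mathcal R_0$.*

*Proof.* Put $N=5\log n$, and define the nonrandom function

$$\pi_0(\rho)=h_0(\rho)a(\rho)^N\exp(-|\rho-\rho_0|/\tau).$$

Work on the event on which Theorem 1 and Lemma 2 hold and $\|X\beta_0\|_\infty\le C\sqrt\ell$. There, $Y-\rho\tilde Y-u(\rho)$ and $\tilde Y-G_0\varepsilon$ have entries $O(\sqrt\ell)$, so $h/h_0=1+O(\sqrt\ell/n)$ uniformly. Also $\|\check\theta-\theta_0\|=o(\tau)$. By (A.7),

$$|\hat a(\rho)-a(\rho)|\le C\eta+C\delta a(\rho)\qquad\text{for }|\rho-\rho_0|\le\delta. \tag{A.10}$$

Hence $\hat a(\rho)/a(\rho)=1+O(\delta)$ on $\mathcal R_0$. Since $N\delta\to0$, we have $\pi/\pi_0\to1$ uniformly on $\mathcal R_0$.

Next take an interval $I_0\subset\mathcal R$ containing $\rho_0$ with $\int_{I_0}h_0=n^{-2}$. Its length is at most $n^{-2}\le\tau$. By (A.3), $|a'|\le Ch_0$, so $a\ge\alpha-Cn^{-2}\ge\alpha/2$ on $I_0$. Therefore

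$$\int_{\mathcal R_0}\pi_0\ge e^{-1}n^{-2}(\alpha/2)^N. \tag{A.11}$$

The complement of $\mathcal R_0$ has two parts.

- If $|\rho-\rho_0|\le\delta$ and $a(\rho)<\alpha/8$, then $\hat a(\rho)\le\alpha/4$ by (A.10). The integral of $\pi$ over this part is at most $6n(\alpha/4)^N$. This is negligible compared with (A.11), because $n^32^{-N}\to0$.
- Over $|\rho-\rho_0|>\delta$, the integral of $\pi$ is at most $6n\exp(1-3\log^2n)$. This is also negligible, because $\alpha/2\ge n^{-1/2}$ for large $n$, so that $(\alpha/2)^N\ge\exp(-2.5\log^2n)$.

On this event, the conditional law of $\tilde\rho$ given $\Xi$ is thus uniformly within $o(1)$ of the nonrandom law with density proportional to $\pi_01_{\mathcal R_0}$. ∎

It suffices to prove Theorem 2 under this product law. We condition on $\tilde\rho\in\mathcal R_0$ and $\xi$, and all bounds below are uniform in their values unless stated otherwise. Then $u$, $a$, $g$ and $J$ are nonrandom, $a\ge\alpha/8$, and the eigenvalues of $J$ lie in $[1/K,C]$.

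Put $\omega=\psi'(u)$, $d=\tilde\theta-\theta_0$ and $\bar g=a^{-1}+\nu$. Then $\|g\|_\infty\le\bar g\le C/\alpha$, and $\|d\|\le2\delta$ with high probability.

**Lemma 5.** *With high probability, $|\hat a/a-1|\le C\delta$. Moreover, for $\chi\in\{\psi,\phi'\}$ and all unit vectors $v,\bar v$ whose $\beta$-parts are $2k$-sparse,*

$$\frac1{na}\Big|\sum_i(\hat Z_iv)\{\chi(\tilde r_i)+\chi'(\tilde r_i)\hat Z_id\}-(Zv)^T\chi(u)\Big|\le C\delta^2, \tag{A.12}$$

$$\frac1{na}\Big|\sum_i\chi'(\tilde r_i)(\hat Z_iv)(\hat Z_i\bar v)-\sum_i\chi'(u_i)E(Z_iv)(Z_i\bar v)\Big|\le C\delta, \tag{A.13}$$

$$-v^T\nabla Q(\theta_0)=n^{-1}(Zv)^Tg+O(\delta^2),\qquad n^{-1}(Zv)^Tg=o(\delta). \tag{A.14}$$

*Finally, $x^T\hat Jx\ge c_3\|x\|^2$ whenever $\|x\|_1\le4\sqrt k\|x\|$.*

*Proof.* Let $\mathcal P$ be the class of vectors

$$Xv_1+G_0Xv_2+\delta^{-1}\{G(\tilde\rho)-G_0\}Xv_3$$

with $2k$-sparse $v_m$ of norm at most $C$. The matrices $\hat Z$ and $Z$ differ only in column $0$, and the difference is

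$$\{G(\tilde\rho)-G_0\}X\check\beta+G_0X(\check\beta-\beta_0)=\delta H,\qquad H\in\mathcal P.$$

The vectors $Zv$, $\hat Zv$ and $Zd/\delta$ also belong to $\mathcal P$.

With high probability, the following bounds hold for all $P,R\in\mathcal P$ and every $x$ among $\chi(u)$, $\chi'(u)$, $\xi$ and the vector of ones:

$$\begin{gathered}\|P\|_\infty\le m:=C\sqrt{k\ell},\qquad|P^Tx|\le Cn\eta,\\ \Big|\sum_ix_i(P_iR_i-EP_iR_i)\Big|\le Cn\eta,\qquad\sum_i\omega_i|P_i|^3\le Cna.\end{gathered} \tag{A.15}$$

The first follows from the bound on the entries of $\Xi$, and the next two from the net argument. For the last, apply the net argument to the regular vectors with entries $|P_i|$ and $\omega_i\min(P_i^2,m^2)/m$. This bounds the sum by $Cna+Cnm\eta$, and $m\eta=o(a)$ by (A.9).

The weights $\omega_i/(na)$ sum to one. By Hölder's inequality, the weighted average of the absolute product of at most three members of $\mathcal P$ is therefore bounded.

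Now $\tilde r=u-\zeta$ with $\zeta=Zd$, and $\|\zeta\|_\infty\le\delta m\le1$. Taylor's formula and (A.1) give

$$|\chi(\tilde r_i)+\chi'(\tilde r_i)\hat Z_id-\chi(u_i)|\le C\omega_i(\zeta_i^2+\delta^2|H_i|),\qquad|\chi'(\tilde r_i)-\chi'(u_i)|\le C\omega_i|\zeta_i|.$$

The first bound gives (A.12) with $(\hat Zv)^T\chi(u)$ in place of $(Zv)^T\chi(u)$. After division by $na$, these two quantities differ by at most $C\delta\eta/a=o(\delta^2)$.

The second bound gives the claim on $\hat a$. It also allows us to replace $\tilde r$ by $u$ in (A.13) at a cost $O(\delta)$. Replacing $\hat Z$ by $Z$ costs another $O(\delta)$, and the remaining centered sum is $O(\eta/a)=o(\delta)$ by (A.15).

Since $-\nabla Q(\theta_0)=n^{-1}\hat Z^T\hat g+\hat Jd$, (A.12) yields

$$-v^T\nabla Q(\theta_0)=\frac a{\hat a}\Big\{\frac{(Zv)^T\psi(u)}{na}+O(\delta^2)\Big\}+\frac\nu n(Zv)^T\xi+O(\nu\delta\eta).$$

The two linear terms are $O(\eta/a)$ and $O(\nu\eta)$, so (A.14) follows from (A.9).

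Finally, $\psi'(\tilde r_i)\ge e^{-2}\omega_i$ and $(\hat Z_ix)^2\ge(Z_ix)^2/2-\delta^2x_0^2H_i^2$. Lemma 3 and (A.15) give the last claim. ∎

### Proof of Theorem 2 (i)

Let $\theta^o$ minimize $Q$ among vectors supported on $S$. By Lemma 5, $\|\hat J_{SS}-J_{SS}\|=O(\delta)$. Hence (A.14) gives, in Euclidean norm,

$$(\theta^o-\theta_0)_S=n^{-1}J_{SS}^{-1}Z_S^Tg+O(\delta^2)=o(\delta). \tag{A.16}$$

In the same way, uniformly in $j\notin S$,

$$\nabla_jQ(\theta^o)=n^{-1}\{J_{jS}J_{SS}^{-1}Z_S^T-(Ze_j)^T\}g+O(\delta^2).$$

Every coordinate of these leading terms has the form $n^{-1}g^TZv$ with nonrandom $v$ and $\|v\|\le C$. By (A.4), a union bound and (A.9), with high probability

$$\|\theta^o-\theta_0\|_\infty+\|\nabla Q(\theta^o)\|_\infty\le C\bar g\sqrt{\ell/n}\le\lambda/2.$$

Since $\lambda\le C\alpha^{-1}\sqrt{\ell/n}$, Assumption 6 gives $|\theta_j^o|\ge2\kappa_4\lambda$ for $j\in S\setminus\{0\}$.

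Let $m_t=|S\triangle F_t|$, so that $m_0\le k$. Suppose $m_t\le k$, and put $x=\theta^{(t)}-\theta^o$. Compare the objective in (6) at $\theta^{(t)}$ and at $\theta^o$. Since $\nabla_SQ(\theta^o)=0$,

$$\begin{aligned}\tfrac12x^T\hat Jx&\le\tfrac\lambda2\|x_{S^c}\|_1+\lambda\|x_{S\setminus F_t}\|_1-\lambda\|x_{(S\cup F_t)^c}\|_1\\&\le\lambda\|x_{S\triangle F_t}\|_1-\tfrac\lambda2\|x_{(S\cup F_t)^c}\|_1.\end{aligned}$$

The left side is nonnegative and $|S\cup F_t|\le3k$, so $\|x\|_1\le4\sqrt k\|x\|$. Lemma 5 then gives $\|x\|\le2\lambda\sqrt{m_t}/c_3$.

Every $j\in S\triangle F_{t+1}$ has $|x_j|\ge\kappa_4\lambda$. Hence $m_{t+1}\le m_t/4$ if $\kappa_4\ge4/c_3$. At $t=\lceil\log n\rceil$ we have $m_t=0$, and so $x=0$. Thus $\hat\theta=\theta^o$ and $\hat S=S$. ∎

### Proof of Theorem 2 (ii)

Let $v=J_{SS}^{-1}b$, extended by zeros, so that $c\le\|v\|\le C$. By (i) and (A.16),

$$b^T(\hat\theta-\theta_0)_S=\frac1n\sum_j\Xi_jy_j+O(\delta^2),\qquad y_j=v_0(B^TG_0^Tg)_j\beta_0+(B^Tg)_jv_\beta.$$

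Given $\tilde\rho$ and $\xi$, the summands are independent and centered, and $\|y_j\|\le C\bar g$. Their total variance is

$$V=\sum_jy_j^T\Sigma y_j=g^T\Gamma g=n^2b^T\Omega b,\qquad\Gamma=\operatorname{Cov}(Zv).$$

By (A.4), $\|\Gamma\|\le C$. Thus $V\le Cn\bar g^2$ for every $b$, which proves the bound on $\Omega$.

For a lower bound on $V$ we use the randomness of $\xi$. Write $g=x+\nu\xi$. Assumption 3 gives $\Gamma_{ii}\ge c$, so

$$\mu:=E_\xi V=x^T\Gamma x+\nu^2\operatorname{tr}\Gamma\ge cn\nu^2,\qquad\operatorname{Var}_\xi V\le4\nu^2\|\Gamma x\|^2+2\nu^4\operatorname{tr}\Gamma^2\le C\nu^2\mu.$$

By Chebyshev's inequality, $V\ge cn\nu^2$ with high probability. On this event the remainder $O(\delta^2)$ is $o(\sqrt V/n)$, by (A.9).

Since $E(X_i^TX_i)=\|B_i\|^2\Sigma$, Assumption 3 gives $\lambda_{\min}(\Sigma)\ge c$. The Lyapunov ratio is therefore at most

$$\frac{C\sum_j\|y_j\|^3}{V^{3/2}}\le\frac{C\bar g}{\sqrt V}\le\frac C{\alpha\nu\sqrt n}+\frac C{\sqrt n}.$$

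This tends to zero, because $\alpha\nu\sqrt n\ge(\alpha\tau\sqrt n)^2\to\infty$. Apply the Berry–Esseen theorem conditionally, and then integrate over $\tilde\rho$ and $\xi$. ∎

### Proof of Theorem 2 (iii)

By Lemma 5 and (A.15), $\|\hat v-v\|\le C\delta$ and $\|Zd\|\le C\delta\sqrt n$. The latter bound and $|\hat a/a-1|\le C\delta$ give $\|\hat g-g\|\le C\delta\sqrt n/a$. Comparing (7) with the formula for $y_j$ at $B=I$, we get

$$\Big(\sum_j\|\hat y_j-y_j\|^2\Big)^{1/2}\le C\delta\bar g\sqrt n=o(\nu\sqrt n)=o(\sqrt V).$$

Here we used $\delta/(\alpha\nu)=3/(\alpha\tau\sqrt n\log^3n)\to0$. Hence $\sum_j\hat y_j^T\Sigma\hat y_j=V\{1+o(1)\}$.

Each $\hat y_j$ is $2k$-sparse. So (A.15) gives $n^{-1}\|X\hat y_j\|^2=\hat y_j^T\Sigma\hat y_j\{1+O(\eta)\}$, uniformly in $j$. ∎

### Proof of Corollary 1

Assumption 4 holds with the stated constant $\alpha$ with probability tending to one. Assumption 5 also holds, and $\delta^2=o(n^{-1/2})$. We may thus use Lemmas 4 and 5 and Theorem 2(i) conditionally on $\varepsilon$.

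We have $n^{-1}\|u-\varepsilon\|_1\le C\delta n^{-1}\|\varepsilon\|_1=O_p(\delta)$. A second moment bound in Frobenius norm then gives, in operator norm,

$$n^{-1}\sum_i\phi''(u_i)E(Z_{iS}^TZ_{iS})=E\phi''(\varepsilon_1)\,\Lambda+O_p(\delta+\sqrt{k/n}).$$

By (A.15), $\|n^{-1}Z_S^T\phi'(u)\|\le C\eta$. So (A.12) and (A.13) with $\chi=\phi'$ yield

$$b^T(\hat\theta^E-\theta_0)_S=\frac{(Zv)^T\phi'(u)}{nE\phi''(\varepsilon_1)}+O_p(\delta^2),\qquad v=\Lambda^{-1}b.$$

Given $\varepsilon$ and $\tilde\rho$, the numerator has the form $\sum_j\Xi_jy_j$ with $\|y_j\|\le C$. Its variance is $\phi'(u)^T\Gamma\phi'(u)$, where $\Gamma=\operatorname{Cov}(Zv)$.

Now $\|\phi'(u)-\phi'(\varepsilon)\|^2\le C\|u-\varepsilon\|_1=o_p(n)$. Also $\phi'(\varepsilon)$ has bounded, centered, i.i.d. entries, and $\|\Gamma\|\le C$. The variance therefore equals $E\{\phi'(\varepsilon_1)^2\}\operatorname{tr}\Gamma+o_p(n)$, and $\operatorname{tr}\Gamma=n\,b^T\Lambda^{-1}b$. Lyapunov's theorem completes the proof. If $E\{\phi'(\varepsilon_1)^2\}=0$, use Chebyshev's inequality instead. ∎

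### Proof of Theorem 3

As in d'Orsi et al. (2021a), we reduce to Gaussian noise with variance of order $\alpha_0^{-2}$. Under the parameter $\theta$, draw $\varepsilon=(I-\rho W)U$, where $U\sim N(0,\sigma^2I)$ is independent of $X$ and $\sigma=c_4/\alpha_0$.

We first check that this error vector is admissible. We have $\sigma^2\le\operatorname{Var}\varepsilon_i\le C\sigma^2$, so $\Pr(|\varepsilon_i|\le1)\ge2\alpha_0$ for small $c_4$. The correlation matrix of $\varepsilon$ has bounded absolute row sums. Gebelein's (1941) inequality states that functions of two jointly Gaussian variables have absolute correlation at most that of the variables themselves. Hence the number $N_0$ of errors in $[-1,1]$ satisfies $\operatorname{Var}N_0\le C\,EN_0$, and

$$\Pr(N_0<\alpha_0n)\le C/(n\alpha_0)\to0.$$

It is therefore enough to obtain error probability $1/3$ in this Gaussian experiment.

In that experiment $Y=(I-\rho W)^{-1}X\beta+U$. The Kullback–Leibler divergence between the laws of $(X,Y)$ at $\theta$ and $\theta'$ is at most $Cn\alpha_0^2\|\theta-\theta'\|^2$.

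For (i), take $\beta=e_1$ and two values of $\rho$ at distance $c\min\{1,\alpha_0^{-1}n^{-1/2}\}$, and apply Pinsker's inequality.

For (ii) and (iii) we fix $\rho$ and use Fano's inequality. Among $M\ge3$ hypotheses with pairwise divergences at most $c\log M$, every test has maximal error probability at least $1-c-\log2/\log3$. This exceeds $1/3$ for small $c$.

For (iii), take $\beta=e_1+te_j$ for $2\le j\le p$, with $t=c\min\{1,\alpha_0^{-1}\sqrt{\log p/n}\}$.

For (ii), the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) provides $M\ge\exp\{ck\log(p/k)\}$ subsets $D$ of $\{2,\dots,p\}$ of size $k-1$ whose pairwise symmetric differences have size at least $(k-1)/2$. We may assume $M\ge3$, since disjoint subsets can be used otherwise. Take

$$\beta=e_1+\frac t{\sqrt{k-1}}\sum_{j\in D}e_j,\qquad t=c\min\{1,\alpha_0^{-1}\sqrt{k\log(p/k)/n}\}.$$

The pairwise distances lie between $t/\sqrt2$ and $2t$, and (ii) follows. ∎
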